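# Self-Reproducing Heavy Tailed Horseshoe Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy tailed horseshoe (HTHS) prior of Womack and Yang places a uniform prior on the shape parameter of a pair of gamma layers. Its local precision is log-Cauchy, and a second pair of layers only squares that precision in distribution. We determine how far this identity can be pushed. Let $k\ge2$ pairs share one shape parameter. Some prior on the shape makes the precision distributed as a multiple of the $c$th power of the one-pair precision, with $c>0$, if and only if $c-k$ is a nonnegative even integer and $\log c<1+\frac12+\dots+\frac1{k-1}$. That prior is unique and symmetric. With two or three pairs, the HTHS is the only solution. From four pairs on there are others, with a sharper asymptote and heavier tails than the HTHS, but none of them reproduces itself at infinitely many depths.

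We then allow any one-parameter natural exponential family on the log scale as a layer, with a nondegenerate prior on the interior of its parameter space. The law of the average of $k$ layers stays at Kolmogorov distance at least of order $k^{-2}$ from its limit, and this order is attained. The only exceptions are versions of the HTHS, for which the distance is zero.

## 1 Introduction

Consider the sparse normal means model
$$
y_i\mid\mu,\sigma^2,\phi_i\sim\mathcal N(\mu+\phi_i,\sigma^2),\qquad
\phi_i\mid\gamma_i,\sigma^2,Z\sim\mathcal N\Big(0,\frac{\sigma^2}{\gamma_iZ}\Big),\qquad
\gamma_i\overset{iid}\sim\mathcal G .
$$
The law $\mathcal G$ of the local precision determines both the asymptote of the prior for $\phi_i$ at the origin and its tails. This article concerns the laws $\mathcal G$ obtained by stacking layers and mixing over their shape. We set $\mu=0$ and $\sigma^2=Z=1$, and drop the index $i$.

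### 1.1 The HTHS and HTHS+ Priors

For $p\in(0,1)$, the gamma hierarchy of depth $k$, in shape and rate form, is
$$
\omega_{2j}\mid\omega_{2j+1},p\sim\text{Gamma}(p,\omega_{2j+1}),\qquad
\omega_{2j+1}\mid\omega_{2j+2},p\sim\text{Gamma}(1-p,\omega_{2j+2}), \tag{1}
$$
for $j=0,\dots,k-1$, with $\omega_{2k}=1$ and $\gamma^{(k)}=\omega_0$. Fixing $p=1/2$ gives the horseshoe of Carvalho et al. (2010) at depth one and the horseshoe+ of Bhadra et al. (2017) at depth two.

Womack and Yang (2019) call $p$ the local decision parameter and give it a uniform prior. With one and two pairs of layers they obtain the HTHS and HTHS+ densities
$$
\frac1{\gamma(\log^2\gamma+\pi^2)}\qquad\text{and}\qquad\frac2{\gamma(\log^2\gamma+4\pi^2)} .
$$
They add the second pair in order to get heavier tails, and report with surprise that it only rescales $\log\gamma$. They also propose an asymmetric prior on $p$, the $\text{HTHS}_\lambda$, and suggest asymmetry as the way forward.

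Their article does not say whether the second pair reuses $p$. With a fresh uniform parameter, their identity is just the stability of the Cauchy law. We study the shared parameter in (1), which makes the layers dependent.

Tails heavier than those of the HTHS are already available from the log-$t$ priors of Schmidt and Makalic (2018) and the log-adjusted priors of Hamura et al. (2020). Our question is whether heavier tails or asymmetry are compatible with an exact identity between depths.

### 1.2 Self-Reproducing Hierarchies

Let $p$ have an arbitrary law $\Pi$ on $(0,1)$. We say that the hierarchy **reproduces at depth $k$ with exponent $c>0$** if
$$
\gamma^{(k)}\overset d=\lambda\,(\gamma^{(1)})^c\quad\text{for some }\lambda>0 .
$$
The factor $\lambda$ is allowed because it can be absorbed into $Z$.

Given $p$, the precision $\gamma^{(k)}$ is a product of $k$ independent gamma ratios. Write $\log\gamma^{(k)}=\pi S_k$ with $S_k=X_1+\dots+X_k$, and put $\theta=\pi(p-\frac12)$. We use $\Pi$ for the law of $\theta$ as well. Given $\theta$, the $X_j$ are independent with density
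$$
\cos\theta\;e^{\theta x}h_1(x),\qquad h_1(x)=\frac1{2\cosh(\pi x/2)},\qquad|\theta|<\frac\pi2, \tag{2}
$$
and mean $M=\tan\theta$. Reproduction means that $S_k\overset d=cS_1+d$ for some real $d$.

The family (2) is the hyperbolic secant exponential family (Harkness and Harkness, 1968; Morris, 1982). Schmidt and Makalic (2018) use this description of the horseshoe on the log scale.

For independent summands, the equation $S_k\overset d=cS_1+d$ leads to Lévy's stable and semistable laws. Dependent Cauchy variables with Cauchy averages also occur in Dirichlet processes (Yamato, 1984) and in Gaussian ratios (Pillai and Meng, 2016). We know of no earlier solution of the equation for the mixtures (2). Section 2 solves it completely, and Section 3 treats other layers. The proofs are in the Appendix.

## 2 Theoretical Properties

### 2.1 Marginal Distribution for $\gamma$

We first extend the HTHS+ identity to every depth.

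**Theorem 1.** *If $p$ is uniform, then for every $k\ge1$ the density of $\gamma^{(k)}$ is*
$$
\frac k{\gamma(\log^2\gamma+k^2\pi^2)} .
$$
*The marginal density of $\phi$ is asymptotic to $k/(4|\phi|\log^2|\phi|)$, both as $\phi\to0$ and as $|\phi|\to\infty$.*

The horseshoe+ gains a logarithmic factor over the horseshoe. Once $p$ is uniform, $k$ pairs gain only the constant factor $k$.

Theorem 1 is an elementary calculation, and closed forms for conjugate mixtures of (2) are known (see Diaconis et al., 2008). We include it as the starting point for the classification.

### 2.2 Priors for the Decision Parameter

The next theorem lists every prior on $p$ that reproduces at a given depth. Let $H_{k-1}=\sum_{j=1}^{k-1}1/j$.

**Theorem 2.** *Let $k\ge2$ be an integer and let $c>0$. There is a law $\Pi$ on $(0,1)$ for which (1) reproduces at depth $k$ with exponent $c$ if and only if*
$$
c\in\{k,k+2,k+4,\dots\}\qquad\text{and}\qquad\log c<H_{k-1}. \tag{3}
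$$
*In that case $\lambda=1$, and the law, denoted by $\Pi_{k,c}$, is unique. It has a density that is symmetric about $1/2$, and it is uniform exactly when $c=k$.*

Since $e^{H_1}<4$ and $e^{H_2}<5$, only the uniform prior reproduces at depth two or three. The single identity observed by Womack and Yang therefore characterizes their prior within (1). No asymmetric prior, including the $\text{HTHS}_\lambda$, reproduces at any depth $k\geq 2$.

On the other hand, $e^{H_3}>6$, and $H_{k-1}-\log(k+2)$ increases with $k$. So there are nonuniform solutions at every depth $k\ge4$. The first one satisfies
$$
\gamma^{(4)}\overset d=(\gamma^{(1)})^6 .
$$
The proof constructs $\Pi_{k,c}$ as the stationary law of an explicit Markov chain.

### 2.3 Marginal of $\phi$ and K-L Risk Bounds

The new solutions improve on the HTHS both at the origin and in the tails.

**Theorem 3.** *Assume (3), and let $\alpha$ be the unique positive root of*
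$$
c^\alpha=\prod_{j=1}^{k-1}\Big(1+\frac\alpha j\Big). \tag{4}
$$
*There are constants $C_1,C_2\in(0,\infty)$ such that $\Pi_{k,c}(p\le\epsilon)\sim C_1\epsilon^\alpha$ as $\epsilon\to0$, and such that the marginal density of $\phi$ at depth one under $\Pi_{k,c}$ satisfies*
$$
f(\phi)\sim\frac{C_2}{|\phi|\,\big|\log|\phi|\big|^{1+\alpha}}\qquad\text{as }\phi\to0\text{ and as }|\phi|\to\infty .
$$
*The root equals $1$ if $c=k$ and is smaller than $1$ if $c>k$. As $(k,c)$ ranges over (3), the roots are dense in $(0,1]$.*

When $c>k$, the ratio of $f$ to the HTHS marginal of any fixed depth tends to infinity at both ends. The exponent $1+\alpha$ comes arbitrarily close to $1$, where the density would cease to be integrable.

The gain carries over to the Cesàro Kullback–Leibler bound used by Womack and Yang. For $n$ observations with true mean zero, that bound is
$$
R_n(0)\le\frac{1-\log P(\phi^2<2/n)}n=\frac{\alpha\log\log n+O(1)}n .
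$$

## 3 Extension

We now replace the gamma pair by an arbitrary layer with a shape parameter. Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at one point, and put $\kappa(\theta)=\log\int e^{\theta x}\nu(dx)$. Assume that the interior $\Theta$ of $\{\kappa<\infty\}$ is nonempty. A **shape mixture** is a hierarchy
$$
X_j\mid\theta\overset{iid}\sim e^{\theta x-\kappa(\theta)}\nu(dx),\qquad\theta\sim\Pi,\qquad\gamma^{(k)}=e^{\pi S_k},
$$
where $\Pi$ is a probability measure on $\Theta$ that is not a point mass.

If the layers are infinitely divisible, then $S_t$ is defined for every real depth $t>0$ as a Lévy process given $\theta$. This is the case for (2).

Two kinds of shape mixture will be singled out.

* A mixture is of **HTHS type** if, after affine changes of $X_j$ and $\theta$, we have $\kappa(\theta)=-t\log\cos\theta$ for some $t>0$, and $\theta$ is uniform on $(-\pi/2,\pi/2)$. One layer is then a block of depth $t$ from the HTHS.
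* A mixture is of **normal type** if both $X_j\mid\theta$ and $\theta$ are normal.

In every shape mixture, $S_k/k$ converges almost surely to $M=\kappa'(\theta)$. Put
$$
D_k=\sup_x\big|P(S_k/k\le x)-P(M\le x)\big| .
$$

**Theorem 4.** *A shape mixture of HTHS type has $D_k=0$ for all $k$. Every other shape mixture satisfies*
$$
\liminf_{k\to\infty}k^2D_k>0 .
$$
*If $\Pi$ is not uniform on $\Theta$, then $\liminf kD_k>0$. For $\nu(dx)=e^{-|x|}dx$ with $\theta$ uniform on $(-1,1)$, we have $D_k\asymp k^{-2}$.*

If $\gamma^{(k)}\overset d=(\gamma^{(1)})^k$ for infinitely many $k$, then $S_1\overset d=M$, and $D_k=0$ at those depths. So this identity forces HTHS type, whatever layers are used.

The quantity $D_k$ is the error in de Finetti's law of large numbers. For Bernoulli sequences with smooth mixing densities, Mijoule et al. (2016) and Dolera and Favaro (2020) obtain the rate $1/k$ in the Wasserstein and Kolmogorov distances, respectively. Theorem 4 gives lower bounds for all one-parameter natural exponential families, and shows that no rate lies strictly between $k^{-2}$ and exact equality.

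The last theorem allows arbitrary exponents and factors $\lambda$ at each depth.

**Theorem 5.** *Suppose that a shape mixture satisfies one of the following conditions.*

*(a) Its layers are the gamma pairs (2), and it reproduces at infinitely many integer depths.*

*(b) The law of $S_1$ is stable, and the mixture reproduces at infinitely many integer depths.*

*(c) Its layers are infinitely divisible, and it reproduces at every real depth $t>0$.*

*Then it is of HTHS type or of normal type. In case (a), $p$ is uniform. Conversely, both types reproduce at every real depth.*

By (a), each heavier prior in Theorem 2 reproduces at only finitely many integer depths. By (b), changing the layers cannot give a skewed log-stable prior, or a log-stable prior heavier than the log-Cauchy, that reproduces at all depths.

One case is not settled here. For general layers, we have not excluded a non-stable law that reproduces at every integer depth with $(c,\lambda)\ne(k,1)$.

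## 4 Numerical Illustration

Table 1 lists all nonuniform solutions up to depth eight, with the root of (4) rounded to two decimals. The uniform solution, with $c=k$ and $\alpha=1$, exists at every depth.

**Table 1.** Nonuniform self-reproducing gamma hierarchies.

| Depth $k$ | $e^{H_{k-1}}$ | Exponents $c>k$ | Tail index $\alpha$ |
|---|---|---|---|
| 2 | 2.72 | none | |
| 3 | 4.48 | none | |
| 4 | 6.25 | 6 | 0.06 |
| 5 | 8.03 | 7 | 0.22 |
| 6 | 9.81 | 8 | 0.33 |
| 7 | 11.59 | 9, 11 | 0.41, 0.07 |
| 8 | 13.37 | 10, 12 | 0.47, 0.15 |

The ratio $e^{H_{k-1}}/k$ increases to the exponential of Euler's constant, about $1.78$. The number of solutions therefore grows linearly with the depth. At each depth, the largest exponent gives the heaviest tails.

## 5 Conclusion

The identity between the HTHS and the HTHS+ extends to all depths, so extra layers improve the asymptote and the tails only by a constant. Changing the prior on the decision parameter improves their order. At a fixed depth, this is compatible with an exact identity precisely when the depth is at least four, and the prior must then be symmetric. Among gamma hierarchies, only the HTHS keeps such an identity at infinitely many depths. The remaining problem is to classify reproduction at integer depths for general layers without assuming stability.

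## Appendix: Proofs

The letter $C$ denotes finite constants that may change from line to line.

### A.1 Proof of Theorem 1

Given $\theta$, the characteristic function of $S_t$ is
$$
\Big(\frac{\cos\theta}{\cos(\theta+iu)}\Big)^t=(\cosh u-iM\sinh u)^{-t}.
$$
For $u>0$, the right side is a bounded analytic function of $M$ in the upper half-plane. When $\theta$ is uniform, $M$ is standard Cauchy. By Poisson's formula, the expectation equals the value at $M=i$, which is $e^{-tu}$. Thus $S_t$ is Cauchy with scale $t$ for every real $t>0$. This gives the density of $\gamma^{(k)}$.

For the marginal of $\phi$, suppose more generally that $\log\gamma$ has a bounded even density $g$ with $g(x)\sim C|x|^{-1-\alpha}$. We have $\log\phi^2=\log\xi^2-\log\gamma$, where $\xi$ is an independent standard normal. So $\log\phi^2$ has density $Eg(x-\log\xi^2)$.

The variable $\log\xi^2$ has exponentially small tails. Splitting the expectation at $|\log\xi^2|=|x|^{1/2}$ shows that it is asymptotic to $g(x)$. Hence
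$$
f(\phi)\sim g(\log\phi^2)/|\phi|\qquad\text{as }\big|\log|\phi|\big|\to\infty . \tag{5}
$$
In Theorem 1, $g(x)\sim k/x^2$. ∎

### A.2 Proof of Theorem 2

**Step 1: the possible exponents.** Let $h_k$ be the $k$-fold convolution of $h_1$. Its Laplace transform is $\sec^k\theta$. We have
$$
h_2(x)=\frac x{2\sinh(\pi x/2)},\qquad h_{k+2}(x)=\frac{k^2+x^2}{k(k+1)}\,h_k(x),
$$
where the recursion follows from $(\sec^k)''=k(k+1)\sec^{k+2}-k^2\sec^k$. So $h_k$ is meromorphic, and its only poles are simple ones at $\pm i(k+2j)$, $j\ge0$.

The density of $S_k$ is
$$
f_k(x)=h_k(x)\int\cos^k\theta\;e^{\theta x}\,\Pi(d\theta), \tag{6}
$$
and the integral is an entire function of $x$. For $k=1$ and $x=i$, its real part is $\int\cos^2\theta\,\Pi(d\theta)>0$. Thus $f_1$ has a pole at $i$.

If $S_k\overset d=cS_1+d$, then $cf_k(cx+d)=f_1(x)$ as meromorphic functions. So $d+ic$ is a pole of $h_k$. This forces $d=0$ and $c\in\{k,k+2,\dots\}$. We fix such a $c$ from now on.

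**Step 2: reduction to a Markov chain.** Put $I_j(x)=\int_{-\pi/2}^{\pi/2}\cos^j\theta\,e^{\theta x}d\theta$. Direct integration gives $I_0h_2=2I_1h_3=1$, and integration by parts gives $(j^2+x^2)I_j=j(j-1)I_{j-2}$. By induction, $(k-1)I_{k-2}h_k=1$. Hence the function
$$
q(u)=\frac{k-1}{c^2}\cos^{k-2}(u/c)\,\mathbf 1\{|u|<c\pi/2\}
$$
satisfies $\int q(u)e^{ux}du=1/\{c\,h_k(cx)\}$.

We claim that
$$
\sum_{j\in\mathbb Z}(-1)^jq(u+j\pi)=0\quad\text{for almost every }u. \tag{7}
$$
For almost every $u$, exactly $c$ consecutive terms are nonzero. The function $\cos^{k-2}(u/c)$ is a linear combination of exponentials $e^{imu/c}$ with $|m|\le k-2<c$ and $m\equiv c\pmod2$. For such $m$, the number $-e^{im\pi/c}$ is a $c$th root of unity other than $1$. Each geometric sum therefore vanishes, which proves (7).

Define
$$
K(u)=\sum_{j\ge0}(-1)^jq\big(u+\tfrac\pi2+j\pi\big).
$$
By (7) and the symmetry of $q$, the function $K$ is even up to a null set. For $u\ge0$ the terms do not increase in absolute value, so $K\ge0$. Also $K$ vanishes for $|u|>(c-1)\pi/2$.

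Since $K(u-\frac\pi2)+K(u+\frac\pi2)=q(u)$, taking Laplace transforms gives
$$
h_1(x)=c\,h_k(cx)\int K(u)e^{ux}du .
$$
Multiply by $\cos\theta\,e^{\theta x}$ and substitute $\theta'=(\theta+u)/c$. This yields
$$
\cos\theta\,e^{\theta x}h_1(x)=\int_{-\pi/2}^{\pi/2}T(\theta,\theta')\,\big\{c\,h_k(cx)\cos^k\theta'\,e^{c\theta'x}\big\}\,d\theta', \tag{8}
$$
where
$$
T(\theta,\theta')=\frac{c\cos\theta\,K(c\theta'-\theta)}{\cos^k\theta'} .
$$
The expression in braces is the density of $S_k/c$ given $\theta'$. Integrating (8) over $x$ shows that $T$ is a Markov transition density.

By (8), the law of $S_1$ under $\Pi$ is the law of $S_k/c$ under $\Pi T$. By (6) and the uniqueness of Laplace transforms, the law of $S_k$ determines the mixing law. Therefore
$$
S_k\overset d=cS_1\quad\Longleftrightarrow\quad\Pi T=\Pi .
$$

**Step 3: the chain far from the origin.** Write $M=\tan\theta$ and $M'=\tan\theta'$ for consecutive states. Put
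$$
\delta=\tfrac\pi2-\theta,\qquad\delta'=\tfrac\pi2-\theta',\qquad\eta=\delta/c,\qquad y_0=\cot(\pi/c).
$$
When $M'>y_0$ we have $\delta'<\pi/c$, and only the term $j=0$ of $K$ contributes. In that range,
$$
T=\frac{k-1}c\,\sin\delta\;\frac{\sin^{k-2}(\delta'-\eta)}{\sin^k\delta'}\,\mathbf 1\{\delta'>\eta\}.
$$
Use $\sin(\delta'-\eta)/\sin\delta'=\cos\eta-M'\sin\eta$ and integrate with respect to $M'=\cot\delta'$. For $y\ge y_0$, we obtain
$$
P(M'>y\mid M)=r\,(1-y/\zeta)_+^{k-1}=r\,P(\zeta B>y\mid M), \tag{9}
$$
where $B\sim\text{Beta}(1,k-1)$ is independent of $M$, and
$$
\zeta=\cot\eta,\qquad r=\frac{\sin\delta\,\cos^{k-1}\eta}{c\sin\eta}\in(0,1].
$$

These functions of $M=\cot\delta$ satisfy
$$
\zeta>y_0,\qquad cM_+\le\zeta\le cM_++C,\qquad1-r\le\frac C{1+M_+^2}. \tag{10}
$$
The bound $\zeta\ge cM_+$ follows from $\tan(c\eta)\ge c\tan\eta$ for $c\eta<\pi/2$. The two upper bounds follow by expansion at $\delta=0$.

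Put $A=cB$. Then
$$
EA^s=c^s\prod_{j=1}^{k-1}(1+s/j)^{-1},\qquad E\log A=\log c-H_{k-1},\qquad EA=c/k\ge1 .
$$
The exponential of a nonzero rational number is irrational, so $E\log A\ne0$. If $E\log A<0$, strict convexity shows that $EA^s=1$ has a unique positive root $\alpha$. This root lies in $(0,1]$, and it equals $1$ exactly when $c=k$.

**Step 4: a lower bound on stationary tails.** Let $s=0$ if $E\log A>0$, and let $s=\alpha$ otherwise. In both cases $EA^s=1$ and $E[A^s\log A]>0$. We show that every stationary law satisfies
$$
\liminf_{y\to\infty}y^s\bar F(y)>0,\qquad\text{where }\bar F(y)=P(M>y). \tag{11}
$$

By (9) and (10), $\bar F(y_0)>0$. Since $\zeta\ge cM$ and $c\ge2$, the support of $M$ cannot have a finite positive supremum. So $\bar F$ is positive everywhere.

The event $AM>y$ implies both $\zeta B>y$ and $M>y/c$. Hence (9) and (10) give a constant $y_1>y_0$ such that
$$
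\bar F(y)\ge e^{-C/y^2}\,E\bar F(y/A)\qquad\text{for }y\ge y_1. \tag{12}
$$

Let $A_1,A_2,\dots$ be independent with the tilted law $a^sP(A\in da)$. Fix $y>y_1$ and put
$$
Y_n=\frac y{A_1\cdots A_n},\qquad\tau=\min\{n:Y_n\le y_1\},\qquad\Lambda(y)=y^s\bar F(y).
$$
The random walk $\log Y_n$ has negative drift, so $\tau<\infty$ almost surely. Since $A_j\le c$, we have $Y_\tau\in(y_1/c,y_1]$. On this interval $\Lambda$ is at least $\Lambda_0=(y_1/c)^s\bar F(y_1)>0$.

By (12), the sequence
$$
\Lambda(Y_{n\wedge\tau})\exp\Big(-C\sum_{j<n\wedge\tau}Y_j^{-2}\Big)
$$
is a nonnegative supermartingale. Fatou's lemma and Jensen's inequality give
$$
\Lambda(y)\ge\Lambda_0\exp\Big(-C\,E\sum_{j<\tau}Y_j^{-2}\Big).
$$
The expected number of visits of a transient random walk to a unit interval is bounded uniformly over all such intervals. So the last expectation is at most $C\sum_{l\ge0}e^{-2l}$, uniformly in $y$. This proves (11).

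If $\log c>H_{k-1}$, then $s=0$, and (11) contradicts $\bar F(y)\to0$. Thus (3) is necessary.

**Step 5: existence and uniqueness.** Assume (3), and choose $s\in(0,\alpha)$, so that $EA^s<1$. By (9) and (10),
$$
E[(M'_+)^s\mid M]\le y_0^s+\zeta^sEB^s\le C+(EA^s)\,M_+^s .
$$
The kernel is invariant under reflection of both arguments, so the same bound holds for the negative parts. Adding the two gives
$$
E[\,|M'|^s\mid M]\le C+(EA^s)|M|^s .
$$
The chain started at $0$ therefore has bounded $s$th moments, and its laws are tight. The function $K$ is piecewise continuous, so Scheffé's lemma shows that $T$ is a Feller kernel. The Krylov–Bogolyubov argument now gives a stationary law.

Under (3), either $k=c=2$ or $k\ge3$. In the first case, $K=1/4$ on $(-\pi/2,\pi/2)$. In the second, $q$ is strictly decreasing on $[0,c\pi/2]$, so $K>0$ on $(-\pi/2,\pi/2)$. In both cases, every stationary law has a density that is positive near $\theta'=0$.

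If there were two stationary laws, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This is impossible, since both would have positive densities near $0$. So the stationary law is unique, and reflection invariance makes it symmetric. By Theorem 1, it is uniform exactly when $c=k$. ∎

### A.3 Proof of Theorem 3

We use the implicit renewal theorem of Goldie (1991, Theorem 2.3), in the following form. Suppose that $A>0$ is independent of $M$, that $\log A$ is nonarithmetic, that $EA^\alpha=1$ for some $\alpha>0$, and that $E[A^\alpha\log^+A]<\infty$. If
$$
\int_0^\infty\big|P(M>y)-P(AM>y)\big|\,y^{\alpha-1}dy<\infty,
$$
then $y^\alpha P(M>y)$ has a finite limit.

The conditions on $A=cB$ hold by Step 3. By stationarity and (9), the part of the integral over $y\ge y_0$ is at most
$$
\alpha^{-1}E\big[(1-r)\zeta^\alpha+\zeta^\alpha-(cM_+)^\alpha\big].
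$$
The expression in brackets is bounded, by (10) and because $\alpha\le1$. So the limit exists, and it is positive by (11).

Since $M=\cot\{\pi(1-p)\}$ and $\Pi_{k,c}$ is symmetric, we get $\Pi_{k,c}(p\le\epsilon)\sim C_1\epsilon^\alpha$. The density $g$ of $\log\gamma^{(1)}$ is bounded and even. By Karamata's Abelian theorem,
$$
g(x)=\frac1{1+e^{-x}}\,E\Big[\frac{\sin\pi p}\pi e^{-px}\Big]\sim C_1\alpha\,\Gamma(1+\alpha)\,x^{-1-\alpha}\qquad\text{as }x\to\infty .
$$
Equation (5) now gives the asymptotics of $f$.

It remains to prove that the roots are dense. Equation (4) says that $c=c_k(\alpha)$, where $c_k(s)=(EB^s)^{-1/s}$. On $(0,1]$, the function $c_k$ decreases continuously from $e^{H_{k-1}}$ to $k$. Moreover,
$$
c_k(s)/k\to\Gamma(1+s)^{-1/s}\qquad\text{as }k\to\infty,
$$
and this limit is strictly decreasing in $s$. For $0<s<s'<1$, the length of the interval $(c_k(s'),c_k(s))$ therefore tends to infinity. It eventually contains an integer with the parity of $k$, and the corresponding root lies in $(s,s')$. ∎

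### A.4 Proof of Theorem 4

Let $\Omega=\kappa'(\Theta)$, and define the variance function by $V(\kappa'(\theta))=\kappa''(\theta)$. It is positive and analytic on $\Omega$. The following lemma is used for both Theorem 4 and Theorem 5.

**Lemma.** *Let $a_k$ be affine maps tending to the identity along an infinite sequence of depths. Let $\epsilon_k$ be the Kolmogorov distance between $S_k/k$ and $a_k(M)$.*

*If $\epsilon_k=o(k^{-1})$, then $M$ has a positive analytic density $\rho$ on $\Omega$, and $w=V\rho$ satisfies*
$$
w'=-L\rho\quad\text{for an affine function }L. \tag{13}
$$
*If $\epsilon_k=o(k^{-2})$, then also*
$$
(V'w)''=\ell\rho\quad\text{for an affine function }\ell. \tag{14}
$$
*The functions $L$ and $\ell$ vanish at every common fixed point of the maps $a_k$.*

Since $dm=V\,d\theta$, the density of $\theta$ is $w(\kappa'(\theta))$. Thus (13) says that $\Pi$ has the conjugate form of Diaconis and Ylvisaker (1979). Below, $b$ denotes the slope of $L$.

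*Proof.* Let $\psi$ be a smooth function on $\mathbb R$ whose derivative has compact support in $\Omega$. Choose a compact interval in $\Omega$ that contains this support in its interior.

For $M$ in that interval, the conditional central moments of $S_k/k$ of orders two, three and four are
$$
V/k,\qquad VV'/k^2,\qquad3V^2/k^2+O(k^{-3}).
$$
The fifth absolute moment is $O(k^{-5/2})$. These bounds are uniform on the interval.

For $M$ outside the interval, $\psi(S_k/k)=\psi(M)$ except with uniformly exponentially small probability. This follows from the stochastic monotonicity of the family and Chernoff's bound at the endpoints. Taylor's formula now gives
$$
E\psi(S_k/k)=E\psi+\frac{E[V\psi'']}{2k}+\frac1{k^2}E\Big[\frac{VV'\psi'''}6+\frac{V^2\psi''''}8\Big]+O(k^{-5/2}), \tag{15}
$$
where all functions on the right are evaluated at $M$.

With $\Delta_k=a_k-\mathrm{id}$, we also have
$$
E\psi(a_k(M))=E\psi+E[\Delta_k\psi']+\tfrac12E[\Delta_k^2\psi'']+O(\|\Delta_k\|^3). \tag{16}
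$$
The left sides of (15) and (16) differ by at most $\|\psi'\|_1\epsilon_k$.

Choose $\psi_1'$ and $\psi_2'$ to be nonnegative bumps on disjoint intervals around two support points of $M$. The map
$$
\Delta\mapsto\big(E[\Delta\psi_1'],\,E[\Delta\psi_2']\big)
$$
is invertible on the space of affine functions. If $\epsilon_k=o(k^{-1})$, comparison of (15) and (16) therefore gives $\Delta_k=L/(2k)+o(k^{-1})$ with $L$ affine. If $\epsilon_k=o(k^{-2})$, a second comparison gives
$$
\Delta_k=\frac L{2k}+\frac{L_2}{k^2}+o(k^{-2})
$$
with $L_2$ affine. Both $L$ and $L_2$ vanish at common fixed points of the $a_k$.

For general $\psi$, the terms of order $k^{-1}$ give $E[V\psi'']=E[L\psi']$. This is (13) in the sense of distributions, or equivalently $w'=-(L/V)w$. Hence $w=C\exp(-\int L/V)$, which is positive and analytic.

The terms of order $k^{-2}$ give
$$
\tfrac16(V'w)''-\tfrac18(Vw)'''=L_2\rho-\tfrac18(L^2\rho)' .
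$$
By (13),
$$
(Vw)'=V'w-Lw,\qquad(Lw)''=-bL\rho-(L^2\rho)'. \tag{17}
$$
Substitution yields (14) with $\ell=24L_2+3bL$. ∎

**The lower bounds.** For HTHS type, $D_k=0$ by Section A.1. For the converse, apply the lemma with $a_k=\mathrm{id}$.

If $\liminf kD_k=0$, then $L=0$. So $w$ is constant, $\Pi$ is uniform, and $\Theta$ is bounded.

If $\liminf k^2D_k=0$, then also $\ell=0$, so $V'''=0$. By Morris (1982), the natural exponential families with quadratic variance function are the normal, Poisson, gamma, binomial, negative binomial and hyperbolic secant families, up to affine maps and convolution powers. Only the last has a bounded $\Theta$. So the mixture is of HTHS type.

**Sharpness.** For the Laplace layers, put $u=(1+\theta)/2$, which is uniform on $(0,1)$. Then
$$
2S_k/k\overset d=\frac{G_1}{1-u}-\frac{G_2}u,
$$
where $G_1$ and $G_2$ are $\text{Gamma}(k,k)$ variables, independent of each other and of $u$. The right side increases with $u$. Hence $P(2S_k/k\le x)=Eu_x(G_1,G_2)$, where $u_x$ is the value of $u$ at which it equals $x$.

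Implicit differentiation gives
$$
\frac{\partial u_x}{\partial G_1}=-\frac{u_x^2(1-u_x)}{G_1u_x^2+G_2(1-u_x)^2},\qquad
\frac{\partial u_x}{\partial G_2}=\frac{u_x(1-u_x)^2}{G_1u_x^2+G_2(1-u_x)^2}.
$$
So every derivative of $u_x$ is bounded on $[\frac12,2]^2$, uniformly in $x$. The pair $(G_1,G_2)$ leaves this square with exponentially small probability. Taylor expansion at $(1,1)$ gives
$$
P(S_k/k\le x)=P(M\le x)+e(x)/k+O(k^{-2})
$$
uniformly in $x$, for a bounded continuous function $e$.

Since $w$ is constant, the term of order $k^{-1}$ in (15) vanishes for every $\psi$. Thus $e=0$ and $D_k=O(k^{-2})$. The Laplace family is not of HTHS type, so the matching lower bound applies. ∎

### A.5 Proof of Theorem 5

The converse follows from Section A.1 for HTHS type, and it is immediate for normal type.

In each of the three cases, $S_k/k$ is distributed as an increasing affine function of $S_1$ for infinitely many $k$, and it converges to the nondegenerate variable $M$. By the convergence of types theorem, $S_1$ and $M$ are of the same type. Moreover, $S_k/k\overset d=a_k(M)$ at those depths, with $a_k\to\mathrm{id}$. So (13) and (14) hold.

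**Case (a).** Here $V=1+m^2$, and $\rho$ is even by Theorem 2. By (13), $L=bm$ and
$$
\rho(m)\propto(1+m^2)^{-1-b/2}.
$$
The density $f_1$ is meromorphic, has a pole, and has only simple poles. The same must hold for $\rho$. This forces $b=0$, so $\theta$ is uniform.

**Case (b).** Now $\rho$ is a stable density, say of index $\beta$. We use the following standard facts (Ibragimov and Linnik, 1971, Chapter 2; Zolotarev, 1986, Chapter 2).

* If $\beta<2$, at least one tail of $\rho$ is asymptotic to a positive multiple of $|m|^{-1-\beta}$.
* If $\beta>1$, or if $\beta=1$ and the law is skewed, then $\rho$ is entire.
* If $\beta<1$ and the support is $\mathbb R$, then $\rho$ is not real analytic, since its Taylor series at the centre diverges.
* If $\beta<1$ and the support is $[0,\infty)$, then $\rho(m)\sim Cm^{-1-v/2}\exp(-Dm^{-v})$ as $m\to0$, where $v=\beta/(1-\beta)$ and $C,D>0$.

The lemma shows that $\rho$ is analytic, which rules out $\beta<1$ with full support. Three possibilities remain.

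*The density is Cauchy.* Normalize it so that $R=1/\rho=\pi(1+m^2)$. From $V=wR$ and (13), we get $V'w=-Lw+R'w^2$. Since $R'''=0$, equation (14) becomes
$$
2\big\{(L\rho R')'+L\rho R''\big\}\,w=3bL\rho-L^2\rho'-\ell\rho .
$$
Suppose that $L\ne0$. Then $L(i)\ne0$, so the rational function in braces has a double pole at $i$ and is not identically zero. It follows that $w$ is rational. But $w'=-L\rho$ has a simple pole, which is impossible for the derivative of a rational function.

Hence $L=0$, $w$ is constant, and $V$ is proportional to $1+m^2$. This is HTHS type.

*The density is entire.* By (13), (14) and (17), the functions $w$, $V'w$ and $Vw$ extend to entire functions. Since $(Vw)\rho=w^2$, every zero of $\rho$ is a zero of $w$. By (13), it has higher order as a zero of $w$. So $V=w/\rho$ is entire. Expanding (14) gives
$$
V^2V'''=2LVV''+bVV'-LV'^2-L^2V'+\ell V. \tag{18}
$$

Suppose that $V$ is transcendental. The Wiman–Valiron theorem (Hayman, 1974) provides points $z\to\infty$ of maximum modulus at which
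$$
V^{(j)}(z)\sim(N/z)^jV(z)\quad(j\le3),\qquad1\le N\le\log^2|V(z)|,
$$
where $N$ is the central index. At these points, the left side of (18) has modulus at least $|V|^3/(2|z|^3)$, and the right side has modulus at most $C|z|^2|V|^2\log^4|V|$. This is a contradiction, because the maximum modulus outgrows every power of $|z|$.

So $V$ is a polynomial, and $\rho'/\rho=-(L+V')/V$ is rational. An entire function with a rational logarithmic derivative is a polynomial times the exponential of a polynomial. It cannot have a decaying power tail, so $\rho$ is normal. Then $\rho'/\rho$ has degree one, and comparing degrees in $V\rho'/\rho=-(L+V')$ shows that $V$ is constant. This is normal type.

*The index is $\beta<1$ and the support is a half-line.* After an affine change of the layers, $\Omega=(0,\infty)$. The lower endpoint of $S_k/k$ is that of $\nu$, and it equals $a_k(0)$. Since $a_k(0)\to0$, this endpoint is $0$, and every $a_k$ fixes $0$. So $L=bm$, and $\ell$ is also a multiple of $m$.

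Because $\nu$ is supported in $[0,\infty)$, the interval $\Theta$ is unbounded below. The function $w$ is monotone by (13), and it is integrable as a function of $\theta$. Thus $b<0$ and $w(0+)=0$, which gives
$$
w(m)=|b|\int_0^my\rho(y)\,dy .
$$

Let $W(m)=\int_0^mw$. Integrating (14) twice gives
$$
V'w=\chi W+g_0+g_1m
$$
for constants $\chi$, $g_0$ and $g_1$. The functions $w$, $W$ and $Vw=w^2/\rho$ vanish faster than every power of $m$ at $0$. Integrating the first identity in (17) therefore shows that $g_0=g_1=0$. Hence
$$
V'=\chi W/w . \tag{19}
$$

As $m\to0$, the asymptotics of $\rho$ give
$$
V\sim\frac{|b|\,m^{v+2}}{Dv},\qquad\frac Ww\sim\frac{m^{v+1}}{Dv}.
$$
Integrating (19) yields $\chi=|b|(v+2)$. As $m\to\infty$, we have instead
$$
V\sim\frac{|b|\,m^2}{1-\beta},\qquad\frac Ww\sim\frac m{2-\beta}.
$$
Now (19) yields $\chi=2|b|(2-\beta)/(1-\beta)=2|b|(v+2)$. The two values of $\chi$ differ, so this possibility does not occur.

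**Case (c).** Fix $\theta_0\in\Theta$. The likelihood ratio of $S_t$ under $\theta$ relative to $\theta_0$ is
$$
\exp\big\{(\theta-\theta_0)S_t-t(\kappa(\theta)-\kappa(\theta_0))\big\}.
$$
Under $\theta_0$, it tends to $1$ in probability as $t\to0$. By Scheffé's lemma and dominated convergence over $\Pi$, the total variation distance between the mixture law of $S_t$ and its law under $\theta_0$ tends to zero.

Let $\mathcal L$ be the mixture law of $S_1$, and write $S_t\overset d=c_tS_1+d_t$. Under $\theta_0$, it follows that $(S_t-d_t)/c_t$ converges in law to $\mathcal L$ as $t\to0$.

Under $\theta_0$, the variable $S_{jt}$ is a sum of $j$ independent copies of $S_t$. So one affine normalization of $S_{jt}$ converges to $\mathcal L^{*j}$, and another converges to $\mathcal L$. These two laws are therefore of the same type for every $j$. Thus $\mathcal L$ is stable, and case (b) applies. ∎
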